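# A Short Proof of the Guarantees for Scalable Balanced Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banerjee and Ghosh divide $N$ points into $k$ clusters of at least $m$ points each by sampling, clustering the sample, and then populating and refining the clusters. We give a short, self-contained proof of the guarantees behind their framework. First, when every underlying cluster holds at least a $1/l$ fraction of the data, one random-erasure inequality yields both of their sampling bounds, with or without replacement. Second, when enough points remain to meet the quotas, one scan of the sorted point-cluster pairs replaces their proposal algorithm and its greedy completion. The resulting clustering is balanced, and is stable on all the newly assigned points. Under their assumptions of constant-time distances, linear-time representatives and a bounded number of iterations, the total time is $O(kN\log N)$. The sampling inequality is a known form of Chernoff's bound, so the main simplification lies in the populate step.

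## 1 Introduction

Many applications of clustering have no use for very small clusters, and have too much data for expensive assignment procedures. Banerjee and Ghosh [1] addressed both difficulties with a three-step framework. Their main result has three parts: a small uniform sample represents every cluster, the other points can be assigned in a balanced and stable way, and the method runs in $O(kN\log N)$ time when iteration counts are treated as constants. Their analysis uses a coupon-collector decomposition, a Poisson approximation, a variant of the Gale-Shapley algorithm [7], and strongly connected components.

There are shorter routes to the sampling guarantee. The usual one is Chernoff's bound [2] followed by a union bound, and sample sizes for clustering were already derived from Chernoff bounds in CURE [9]. Hoeffding [10] and Chvátal [3] treated sampling without replacement. Mulzer [15] surveys five proofs of the bound, and Kuszmaul [14] gives a combinatorial one that loses constant factors in the exponent. We use the random-subset argument of Impagliazzo and Kabanets [12].

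Stable assignment is also simple when the cluster sizes are prescribed exactly. Hoffman, Holroyd and Peres [11] grow balls around the centers. The Pair Sort algorithm of Eppstein, Goodrich and Mamano [5] matches available pairs in order of distance; see also [4]. However, lower bounds on the sizes leave surplus points, and sending these to their nearest clusters afterwards can destroy stability (Section 5.2).

Lower quotas have been handled by more elaborate forms of deferred acceptance. Fragiadakis et al. [6] add a limited pool of extended seats, Goto et al. [8] use a global priority list of pairs, and Krishnaa et al. [13] modify the Gale-Shapley algorithm with counters.

In this paper, we put the seat pool of [6] inside the sorted scan of [5]. Every assignment is then final, and quota points and surplus points need no separate phases. Balance and stability both follow from the fact that a seat is never vacated. This is where the proof is simpler than the earlier ones we know for general $m$. For the sampling guarantee taken alone, our proof is much shorter than that of [1], but we do not claim that it is simpler than the best known proofs of Chernoff's bound. None of the cited results is used in the proofs.

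Section 2 states the theorem. Sections 3, 4 and 5 treat the three steps in turn, and Section 6 concludes.

## 2 Overview

Let $\mathcal X$ be a set of $N$ points, and let $k\ge2$ and $1\le m\le N/k$ be integers. A clustering is a partition $\{S_h\}_{h=1}^k$ of $\mathcal X$ with representatives $\{\mu_h\}_{h=1}^k$. For a distance function $\rho$, its cost is

$$L=\sum_{h=1}^k\sum_{x\in S_h}\rho(x,\mu_h).$$

As in [1], one distance takes constant time to evaluate, and an optimal representative of a set takes time linear in the size of the set.

A point $x\in S_g$ *prefers* cluster $h$ if $\rho(x,\mu_h)<\rho(x,\mu_g)$. A clustering is:

- *balanced* if $|S_h|\ge m$ for all $h$;
- *stable on* $U\subseteq\mathcal X$ if, whenever $x\in U$ prefers $h$, every $y\in U\cap S_h$ has $\rho(y,\mu_h)\le\rho(x,\mu_h)$;
- *locally optimal* if its representatives are optimal and it admits neither of the following two moves.

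An *individual re-assignment* moves a point from a cluster of size greater than $m$ to a cluster it prefers. A *group re-assignment* takes a cycle of distinct clusters and moves one point from each to the next, which that point must prefer.

The following theorem collects the guarantees, one for each stage of the analysis.

**Theorem 1**

**(a) Sampling.** *Let $\mathcal X$ be divided into $k$ parts, each of size at least $N/l$. Let $s\ge1$ be an integer, and let*

$$c\ge\frac1{\ln k},\qquad d\le\frac{s}{\ln k}\{c\ln k-\ln(4c\ln k)\}-1 .$$

*With probability more than $1-k^{-d}$, a uniform sample of $n\ge csl\ln k$ draws, with or without replacement, has at least $s$ draws from every part.*

**(b) Populating.** *Let disjoint initial clusters $S_1^0,\dots,S_k^0\subseteq\mathcal X$ and representatives be given. Let $U$ be the set of remaining points, put $m_h=\max(m-|S_h^0|,0)$, and suppose $\sum_h m_h\le|U|$. In $O(kN\log N)$ time, the initial clusters can be extended to a balanced clustering that is stable on $U$.*

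**(c) Refining.** *Any balanced clustering can be refined in passes of $O(kN)$ time each, which preserve balance and never increase $L$. After finitely many passes it is locally optimal.*

Part (a) is Lemma 2 of [1], without its requirement $s\gg1$. The hypothesis in (b) is necessary for a balanced extension to exist.

## 3 Sampling

Fix the parts and the integer $s$ as in Theorem 1(a), and let $F_n$ be the event that some part receives fewer than $s$ of the first $n$ draws. We reduce this event to that of missing a part entirely. Throughout, $0^0=1$.

**Lemma 1** *For $0\le t\le1$,*

$$t^{s-1}\Pr[F_n]\le k\Big(1-\frac{1-t}{l}\Big)^n .$$

*Proof:* Erase each draw independently with probability $t$, and let $M$ be the event that the surviving draws miss some part. If $F_n$ holds, some part has at most $s-1$ draws, and these are all erased with probability at least $t^{s-1}$. Hence $t^{s-1}\Pr[F_n]\le\Pr[M]$.

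With replacement, each draw independently survives and lands in a given part with probability at least $(1-t)/l$. So that part is missed with probability at most $(1-(1-t)/l)^n$, and summing over the $k$ parts bounds $\Pr[M]$.

Without replacement, condition on the surviving positions. The draws at those positions form a uniform sample without replacement. It misses a given part with no greater probability than a sample of the same size with replacement, because each miss makes the next miss no more likely. So the same bound holds. ∎

Both sampling lemmas of [1] follow by choosing $t$.

**Lemma 2** *Let $X$ be the number of draws needed to obtain $s$ from every part. (Without replacement, assume that every part has at least $s$ points.) Then $\mathbf E[X]\le sl\ln k+2sl+1$.*

*Proof:* Take $t=1-1/s$, so that $t^{s-1}\ge1/e$. Then $\Pr[X>n]\le ek(1-1/(sl))^n$ for all $n\ge0$, and this bound is at most 1 at $n_0=\lceil sl\ln(ek)\rceil$. In $\mathbf E[X]=\sum_{n\ge0}\Pr[X>n]$, the terms with $n<n_0$ contribute at most $n_0$. The others are bounded by a geometric series of sum at most $sl$. ∎

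*Proof of Theorem 1(a):* Put $a=c\ln k\ge1$ and take $t=1/a$. Since $n\ge asl$ and $1-u\le e^{-u}$,

$$\Pr[F_n]\le k\,a^{s-1}e^{-(a-1)s}<k\,(4ae^{-a})^s\le k^{-d}. \tag{1}$$

The middle inequality uses $e<4$ and $a\ge1$. The last is the hypothesis on $d$, exponentiated. ∎

The first bound in (1) is the one that Chernoff's method gives. Table 1 compares it with the example in [1].

| $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Sample size in [1] | 1160 | 1200 | 1239 | 1277 | 1315 |
| Sample size from the first bound in (1) | 735 | 799 | 855 | 907 | 956 |

Table 1: Sufficient sample sizes for confidence $1-k^{-d}$ when $k=l=10$ and $s=50$.

## 4 Clustering of the Sampled Set

This step is unchanged from [1]. Any algorithm that returns $k$ clusters $S_h^0$ with representatives may be used. For example, $\tau_0$ iterations of Euclidean or spherical kmeans on $n\le N$ sampled points take $O(\tau_0kn)$ time.

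The hypothesis of Theorem 1(b) holds whenever $n\le N-mk$. For larger samples, one can keep only the representatives and take every $S_h^0$ to be empty. The hypothesis then reads $mk\le N$, and the populated clustering is stable on all of $\mathcal X$.

## 5 Populating and Refining the Clusters

### 5.1 Overview

We provide exactly $|U|$ seats. Of these, $m_h$ are *reserved* for cluster $h$, and the other $|U|-\sum_h m_h$ are *shared* by all the clusters. Populating fills the seats, shortest pairs first. Refining then performs re-assignments until none is left.

### 5.2 Details of Part 1: Populate

**Algorithm 1** `scan`

1. Set $S_h=S_h^0$ for all $h$. Sort the pairs $(x,h)$ with $x\in U$ by nondecreasing $\rho(x,\mu_h)$, breaking ties arbitrarily.
2. For each pair $(x,h)$ in this order, if $x$ is not yet seated:
   - if $h$ has a free reserved seat, $x$ takes it and joins $S_h$;
   - otherwise, if a shared seat is free, $x$ takes it and joins $S_h$;
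   - otherwise, $h$ *refuses* $x$.

*Proof of Theorem 1(b):* Seats are never vacated, so a cluster that refuses a point admits nobody afterwards.

A point left unseated would have been refused by every cluster. All $|U|$ seats would then be held by the other $|U|-1$ points, which is impossible. So every point is seated and every seat is filled, which gives balance.

If $x\in U$ prefers $h$, the pair $(x,h)$ was read before $x$ was seated, so $h$ refused $x$. Every point admitted by $h$ came from an earlier pair, and is therefore no farther from $\mu_h$ than $x$ is. This gives stability.

Sorting at most $kN\le N^2$ pairs takes $O(kN\log N)$ time, and the scan takes constant time per pair. ∎

The output also has the form prescribed in Section 5.1.1 of [1]. Exactly $m_h$ points fill the quota of cluster $h$. Each remaining point holds a shared seat, so it was never refused and lies in a nearest cluster.

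Filling the quotas first and placing the surplus afterwards does not give stability on $U$. On the real line, take initial clusters $\{0\}$ and $\{10\}$ with representatives $0$ and $10$, and let $m=2$ and $U=\{1,2,-3\}$. The quota phase gives $1$ to the first cluster and $2$ to the second, and the surplus point $-3$ then joins the first. Now $2$ prefers the first cluster and is nearer to it than $-3$ is. In contrast, `scan` gives $1$ and $2$ to the first cluster and $-3$ to the second. This is stable, although it costs more: stability is not a bound on $L$.

For completeness, Lemma 3 of [1] concerns only the quota phase, called `poly-stable`, and it follows from the classical argument of [7]. In that algorithm, each cluster short of its quota proposes down its sorted list, and each point holds its nearest offer. A cluster cannot exhaust its list while still short, since then all $|U|\ge\sum_h m_h$ points would be held. So the quotas fill. If a held point $x$ finally prefers $h$, then $h$ never proposed to $x$, so all the points held by $h$ precede $x$ in its list. Theorem 1 does not need this algorithm.

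### 5.3 Details of Part 2: Refine

We use the moves of [1], but find cycles by following arcs, as in the top trading cycles procedure [16].

**Algorithm 2** `refine` (one pass)

1. Recompute the representatives. For each point $x$ and each cluster $h$ it prefers, draw an arc labelled $x$ from the cluster of $x$ to $h$. To *use* an arc is to move its point along it and delete all arcs with that label.
2. Go through the arcs once, using each remaining arc whose tail currently has more than $m$ points.
3. While arcs remain, maintain a directed path, restarting from any arc when the path has none.
   - If the last vertex has an outgoing arc, append it. If this closes a cycle, use the arcs of the cycle and cut them off the path.
   - Otherwise, delete the last arc from both the path and the graph.

*Proof of Theorem 1(c):* Step 2 takes points only from clusters of size greater than $m$, and a cycle changes no sizes, so balance is preserved. Recomputing the representatives cannot increase $L$, and every move decreases it.

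The arcs of the path have distinct tails and hence distinct labels, so using a cycle leaves the rest of the path intact. An arc leaves the path only when it is deleted, so it is appended at most once. There are fewer than $kN$ arcs. With the arcs kept in linked lists by tail and by label, a pass takes $O(kN)$ time.

A pass that moves a point strictly lowers the cost of the partition under optimal representatives. There are finitely many partitions, so some pass moves nothing. In that pass, step 2 shows that no individual re-assignment exists. Step 3 removes every arc, but deletes an arc only when its head has no outgoing arc, so the graph had no cycle. Hence no group re-assignment exists, and the clustering is locally optimal. ∎

With $\tau_0$ kmeans iterations on the sample and $\tau$ refinement passes, the whole method takes

$$O\big(kN\log N+(\tau_0+\tau)kN\big)$$

time. This is $O(kN\log N)$ when $\tau_0$ and $\tau$ are bounded, as is assumed in [1]. The output is balanced whenever refinement is stopped. As in [1], we do not bound the number of passes needed to reach a local optimum, and we do not claim that refinement preserves stability.

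## 6 Conclusion

The guarantees of Banerjee and Ghosh rest on two observations. A part with few sampled points has a fair chance of vanishing under random erasure, and a cluster that refuses one point in a sorted scan admits no later point. The first is a known argument, and it gives both sampling bounds without a Poisson approximation. The second removes proposals, displaced points and the separate completion phase, and extends stability to the surplus points. How many refinement passes are needed in the worst case is a question that this analysis leaves open.
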